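# Criterion-adaptive regret minimization for optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to round a relaxed experimental design to a $(1+\epsilon)$-optimal subset of a pool in $\mathbb R^d$. For general optimality criteria, the guarantees of Allen-Zhu et al. and of Chen and Biros require order $d/\epsilon^2$ samples, whichever criterion is used. We introduce a regularizer that depends on the criterion, and obtain a deterministic exchange algorithm whose sample complexity adapts to the regularity of that criterion. If the criterion is linear up to error $\epsilon$ under relative perturbations of size $r$, then $O(d/(\epsilon r))$ samples suffice. Every admissible criterion allows $r\gtrsim\epsilon$, and every smooth one allows $r\gtrsim\sqrt\epsilon$. We prove matching integrality gaps for each degree of smoothness, so rounding has sample complexity $\Theta(d/\epsilon^{3/2})$ for smooth criteria. We also determine the sample complexity for Kiefer's $\Phi_p$ criteria for all $p\ge1$. The upper bounds hold without replacement, for ridge regression with $d$ replaced by an effective dimension, and under matroid constraints of large girth.

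## 1. Introduction

When labels are expensive, only a small part of an unlabeled pool can be annotated, and that part often has to be fixed in advance. Optimal experimental design makes the choice by minimizing a function of the information matrix of the selected samples.

**Definition 1.1 (Design problem).** Given $H_1,\dots,H_n,P\in\mathbb S^d_+$ and a budget $k\le n$, find $S\subseteq[n]$ with $|S|=k$ that minimizes $f(M_S)$, where
$$M_S=P+\sum_{i\in S}H_i .$$
The optimal value is denoted by $f^*$.

Linear regression corresponds to $H_i=x_ix_i^\top$ and $P=0$, and ridge regression to $P=\lambda I$. Matrices $H_i$ of higher rank occur as Fisher information in multiclass models. Selection with replacement is obtained by listing each sample $k$ times. We use the class of criteria from [1, 5].

**Assumption 1.** The criterion $f:\mathbb S^d_{++}\to(0,\infty)$ has the following properties.

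1. **Convexity:** $f$ is convex.
2. **Monotonicity:** $M\preceq N$ implies $f(M)\ge f(N)$.
3. **Reciprocal sub-linearity:** $f(tM)\le f(M)/t$ for $0<t<1$.

Positivity is no restriction, because properties 2 and 3 force $f>0$ or $f\equiv0$. We put $f=\infty$ on singular matrices.

The Regret-Min method of Allen-Zhu, Li, Singh and Wang [1] solves a convex relaxation and rounds it by Follow-the-Regularized-Leader (FTRL). With the $\ell_{1/2}$-regularizer it is $(1+\epsilon)$-optimal for $k\ge32d/\epsilon^2$. Chen and Biros [5] obtain $k\ge16d\log d/\epsilon^2$ for the entropy regularizer and extend both bounds to ridge regression. They also state a bound $C_1d\log d/\epsilon$ with a sample-dependent factor $C_1$. The other results closest to ours fall into two groups.

- **Guarantees for all criteria.** A swapping algorithm needs $O(d/\epsilon^2)$ samples without replacement [2]. With replacement, interlacing polynomials give the ratio $(1-\sqrt{(d-1)/k})^{-2}$ [11]. The order $d/\epsilon^2$ is necessary for rounding E-optimal designs [15].
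- **Guarantees for particular criteria.** For A- and D-optimality, $O(d/\epsilon)$ samples suffice [12, 14, 15, 17]. With a prior, $O(d_{\rm eff}/\epsilon+\epsilon^{-2}\log(1/\epsilon))$ samples suffice for the A-, C-, D- and V-criteria, where $d_{\rm eff}$ is an effective dimension [7]. For $\Phi_p(M)=(\frac1d\operatorname{Tr}M^{-p})^{1/p}$ and $P=0$, Lau, Wang and Zhou [10] give a randomized algorithm that needs $O(\min\{pd/\epsilon,d/\epsilon^2\})$ samples. They ask how the integrality gap varies with $p$, and cite matching examples for $p\in\{0,1,\infty\}$.

The first group ignores $f$ during rounding, and the second relies on an explicit formula for $f$. This leaves open which property of a general criterion lowers its sample complexity, and by how much.

### 1.1. Our contributions

- **A criterion-dependent guarantee (Theorem 3.4).** We prove one bound that applies to every $f$ in Assumption 1. It contains the orders $d/\epsilon^2$ and $pd/\epsilon$ as special cases. For criteria with linearization error $O(t^s)$, $1\le s\le2$, it gives $O(d/\epsilon^{1+1/s})$. We know of no earlier bound of order below $d/\epsilon^2$, uniformly in $d$, for these classes.
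- **A weighted regularizer (Algorithm 1).** The rounding step uses a slope of $f$ inside the regularizer. It is deterministic and makes at most $3n^2$ exchanges.
- **Extension to constrained designs (Theorem 4.1).** The guarantee holds for every matroid in which all sets of $k$ samples are independent. This includes lower and upper quotas on groups.
- **Matching lower bounds (Theorem 5.1).** Our bound has optimal order for every smoothness class, and for $\Phi_p$ at every $p\ge1$. The latter completes the answer to the question of [10] in this range.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $\langle M,N\rangle=\operatorname{Tr}(MN)$. The positive semidefinite and positive definite $d\times d$ matrices form the cones $\mathbb S^d_+$ and $\mathbb S^d_{++}$. The Loewner order is $\preceq$, and $\|\cdot\|$ is the spectral norm. Scalar functions act on symmetric matrices through their eigenvalues, and $M_+$ is the positive part of $M$. We abbreviate $(S\setminus\{i\})\cup\{j\}$ to $S-i+j$.

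### 1.3. Organization of the paper

Section 2 defines the measure of regularity that enters our bound. Section 3 gives the algorithm and its guarantee, Section 4 treats constraints, and Section 5 states the lower bounds. Proofs are in the appendices, except for one short argument in Section 3.

## 2. Regularity of optimality criteria

Fix $\Sigma\succ0$. A *slope* at $\Sigma$ is a matrix $B\succeq0$ with $\langle B,\Sigma\rangle\le1$. A *tolerance* is a matrix $R$ with $0\prec R\preceq\Sigma$.

The zero matrix is a slope. So is $B=-\Gamma/f(\Sigma)$ for any subgradient $\Gamma$ of $f$ at $\Sigma$. Indeed, monotonicity gives $B\succeq0$, and $1+(1-t)\langle B,\Sigma\rangle\le f(t\Sigma)/f(\Sigma)\le1/t$ gives $\langle B,\Sigma\rangle\le1$ as $t\uparrow1$.

For symmetric $Z\succ-R$, put
$$\psi_R(Z)=-Z+Z(R+Z)^{-1}Z=R(R+Z)^{-1}R-R. \tag{2.1}$$

**Definition 2.1 (Defect).** Given a slope $B$, the defect of $f$ at tolerance $R$ is
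$$\kappa(R)=\sup_{Z\succ-R}\Big\{\log\frac{f(\Sigma+Z)}{f(\Sigma)}-\langle B,\psi_R(Z)\rangle\Big\}.$$
For $R\prec\Sigma$, the linearization error is
$$\omega(R)=\sup_{-R\preceq Z\preceq R}\Big\{\log\frac{f(\Sigma+Z)}{f(\Sigma)}+\langle B,Z\rangle\Big\}.$$

Thus the defect measures how far $\log f$ can rise above a linear model with a second-order allowance.

**Proposition 2.2.** Under Assumption 1, the following hold.

(a) If $0\prec R'\preceq R$, then $\kappa(R')\le\kappa(R)$.

(b) If $R\prec\Sigma$, then $\kappa(R)\le\log\big(f(\Sigma-R)/f(\Sigma)\big)+\langle B,R\rangle$.

(c) If $R\prec\Sigma$, then $\kappa(R)\le\omega(R)$.

### 2.1. Smooth criteria

A *profile* is a function $\varphi:(0,1]\to(0,1]$ with $\varphi(1)=1$, such that $\varphi(t)/t$ is nondecreasing and $\varphi(t)/t^2$ is nonincreasing. It is then an increasing bijection, and
$$t^2\le\varphi(t)\le t,\qquad \varphi^{-1}(cy)\le c\,\varphi^{-1}(y)\quad(c\ge1,\ cy\le1). \tag{2.2}$$
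The main examples are $\varphi(t)=t^s$ with $1\le s\le2$.

**Definition 2.3.** A criterion satisfying Assumption 1 is *$\varphi$-smooth* if every $\Sigma\succ0$ has a slope for which $\omega(t\Sigma)\le2\varphi(t)$ for all $0<t\le1/2$.

Taking $B=0$ shows that every criterion in Assumption 1 is $t$-smooth. At the other end, suppose that $f$ is twice differentiable and
$$D^2(\log f)(M)[Z,Z]\le\|M^{-1/2}ZM^{-1/2}\|^2\quad\text{for all } M,Z.$$
Then Taylor's theorem shows that $f$ is $t^2$-smooth.

### 2.2. Criteria of finite order

For several classical criteria, the second-order allowance absorbs the entire error.

**Definition 2.4.** A criterion has *order $p\ge1$* if for every $\Sigma\succ0$ there is $\rho\succeq0$ with $\operatorname{Tr}\rho=1$ and
$$f(\Sigma^{1/2}N\Sigma^{1/2})^p\le f(\Sigma)^p\,\langle\rho,N^{-p}\rangle\qquad\text{for all }N\succ0.$$

**Proposition 2.5.**

(a) If $f$ has order $p$, the slope $B=\Sigma^{-1/2}\rho\,\Sigma^{-1/2}$ gives $\kappa(\Sigma/p)=0$. It also gives $\omega(t\Sigma)\le t^2+\min\{pt^2/2,\,2t\}$ for $t\le1/2$.

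(b) The D-criterion $(\det M)^{-1/d}$ has order 1. For a matrix $K\ne0$ and nonzero vectors $y_j$, the criteria
$$\big(\operatorname{Tr}(K^\top M^{-1}K)^p\big)^{1/p}\qquad\text{and}\qquad\Big(\sum_j(y_j^\top M^{-1}y_j)^p\Big)^{1/p}$$
have order $p$.

Up to scaling, the first family contains the A-, C-, V- and $\Phi_p$-criteria. The second is the $\ell_p$-norm of the prediction variances, which interpolates between V- and G-optimality.

## 3. Optimal experimental design via weighted regret minimization

### 3.1. Relaxed problem

Let $\pi$ solve
$$f^\diamond=\min\Big\{f\Big(P+\sum_i\pi_iH_i\Big):\ \pi\in[0,1]^n,\ \sum_i\pi_i=k\Big\}, \tag{3.1}$$
and let $\Sigma=P+\sum_i\pi_iH_i\succ0$. Then $f(\Sigma)=f^\diamond\le f^*$. The rounding step never uses optimality of $\pi$, so it also applies to approximate solutions, with $f^\diamond$ read as $f(\Sigma)$.

For a tolerance $R$, define
$$d(R)=\max\{1,\langle\Sigma-P,R^{-1}\rangle\},\qquad d_\diamond=d(\Sigma)\le d.$$
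The number $d_\diamond$ is the effective dimension of the relaxed design. Note that $d(r\Sigma)\le d_\diamond/r$.

### 3.2. Rounding via regret minimization

Fix a slope $B$ and a tolerance $R$. Apply the map $X\mapsto\Sigma^{-1/2}X\Sigma^{-1/2}$ to $H_i$, $P$ and $R$. Replace $B$ by $\Sigma^{1/2}B\Sigma^{1/2}$ and $f$ by $f(\Sigma^{1/2}\,\cdot\,\Sigma^{1/2})$. This changes neither $\kappa(R)$ nor $d(R)$, so during rounding we take $\Sigma=I$. Set
$$V=\sum_i\pi_iH_i=I-P,\qquad Q=R/2,\qquad D=2d(R).$$
Then $V\preceq I$, $Q\preceq I/2$, $\operatorname{Tr}B\le1$, and $D\ge\max\{1,\langle V,Q^{-1}\rangle\}$.

**Goal of rounding.** Regret-Min seeks $M_S\succeq(1-\epsilon)I$. We ask only for a coarse spectral bound at the scale of $R$, together with one accurate weighted bound. A coarse eigenvalue bound is used in a similar way, for particular criteria, in [10, 12].

**Proposition 3.1.** Suppose that $0\le\nu\le1/2$, $\delta\ge0$ and $Y\succ0$ satisfy
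$$M_S\succeq(1-\nu)I+Y-Q,\qquad \nu+\langle B,QY^{-1}Q-Q\rangle\le\delta. \tag{3.2}$$
Then $f(M_S)\le e^{\kappa(R)+2\delta}f(I)$.

*Proof.* Put $\theta=1-\nu$, $R'=Q/\theta\preceq R$ and $Z=(Y-Q)/\theta\succ-R'$. By (2.1), $\psi_{R'}(Z)=(QY^{-1}Q-Q)/\theta$. Since $M_S\succeq\theta(I+Z)\succ0$, Assumption 1 gives $f(M_S)\le f(I+Z)/\theta$. Hence
$$\log\frac{f(M_S)}{f(I)}\le-\log\theta+\kappa(R')+\frac{\delta-\nu}{\theta}\le\kappa(R)+2\delta,$$
by $-\log\theta\le\nu/\theta$ and Proposition 2.2(a). ∎

**Loss matrices.** Samples that are large relative to $Q$ are scaled down, in the spirit of the capping procedure of [14]. Each sample is also given a small price $c_i$:
$$s_i=\max\Big\{\pi_i,\frac1{1+8\langle H_i,Q^{-1}\rangle}\Big\},\quad F_i=s_iH_i,\quad \ell_i=\langle F_i,Q^{-1}\rangle,\quad c_i=\frac{\min\{8\ell_i,1\}}k. \tag{3.3}$$
We write $F_S=\sum_{i\in S}F_i$.

**Choosing the action matrix.** Let
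$$W=QBQ+\frac{24}kV,\qquad Y_S(\nu)=F_S-V+Q+\nu I,$$
and define the potential
$$\Psi(S)=\sum_{i\in S}c_i+\min_{\nu\ge0,\ Y_S(\nu)\succ0}\big\{\nu+\langle W,Y_S(\nu)^{-1}\rangle\big\}. \tag{3.4}$$
At the minimizing $\nu$, put
$$Y=Y_S(\nu),\qquad G=Y^{-1},\qquad A=GWG.$$
The matrix $A$ is an FTRL action on $\{A\succeq0:\operatorname{Tr}A\le1\}$ for the cumulative loss $F_S-V$ and the regularizer
$$w(A)=\langle Q,A\rangle-2\operatorname{Tr}\big(W^{1/2}AW^{1/2}\big)^{1/2}.$$
For $Q=0$ and $W=I$ this is the $\ell_{1/2}$-regularizer. The proofs use only (3.4). Weighted barriers $\langle W,Y^{-1}\rangle$ appear in [6, 18], and the trace term in $w$ is the matrix fidelity, which is used for matrix discrepancy in [9]. The new ingredients here are the choice of $W$ and $Q$ from the criterion, and the prices.

**Sample exchange.** Let $a_i=\langle A,F_i\rangle$ and $\tau_i=\langle G,F_i\rangle$. As in [2], we score the insertion of $j\notin S$ and the removal of $i\in S$ separately:
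$$g_j=\frac{a_j}{1+2\tau_j}-c_j,\qquad h_i=\begin{cases}\dfrac{a_i}{1-2\tau_i}-c_i,&\tau_i<1/2,\\[1ex]+\infty,&\text{otherwise.}\end{cases} \tag{3.5}$$

**Proposition 3.2.** The minimum in (3.4) is attained. At the minimizer, $\operatorname{Tr}A\le1$, with equality if $\nu>0$. Moreover, $\Psi(S-i+j)\le\Psi(S)-g_j+h_i$.

### 3.3. Algorithm and complexity

In this section a set is *feasible* if it has $k$ elements.

> **Algorithm 1 (Weighted-Regret-Min).**
> **Input:** $H_1,\dots,H_n$, $P$, $k$, relaxed solution $\pi$, slope $B$, tolerance $R$.
> **Output:** a feasible set $S$.
>
> 1. Normalize so that $\Sigma=I$, and form $Q$, $V$, $W$, $F_i$ and $c_i$.
> 2. Let $S$ be any feasible set.
> 3. Compute $\nu$, $G$, $A$ and the scores (3.5).
> 4. If some feasible $S-i+j$ has $g_j-h_i>1/(nk)$, set $S\leftarrow S-i+j$ and go to step 3. Otherwise return $S$.

An iteration takes one eigendecomposition, one monotone scalar equation for $\nu$, and $O(d^3+nd^2+n^2)$ further operations. As in [5], we count real arithmetic operations and regard the first two tasks as exact.

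**Proposition 3.3.** If $k\ge150D$, then Algorithm 1 stops after at most $3n^2$ exchanges. Its output satisfies (3.2) with $\nu\le1/2$ and $\delta=49D/k$.

### 3.4. Performance guarantee

Propositions 3.1 and 3.3 together give the main result.

**Theorem 3.4.** Let $f$ satisfy Assumption 1. For every slope $B$ and every tolerance $R$ with $k\ge300\,d(R)$, Algorithm 1 returns $k$ distinct samples with
$$f(M_S)\le\exp\Big(\kappa(R)+\frac{200\,d(R)}k\Big)f^\diamond. \tag{3.6}$$
In particular, if $\epsilon\in(0,1]$, $\kappa(R)\le\epsilon/3$ and $k\ge600\,d(R)/\epsilon$, then $f(M_S)\le(1+\epsilon)f^\diamond\le(1+\epsilon)f^*$.

**Corollary 3.5.** Let $\epsilon\in(0,1]$. Under any one of the following conditions, Algorithm 1 with suitable $B$ and $R$ achieves $f(M_S)\le(1+\epsilon)f^\diamond$.

(a) $k\ge2400\,d_\diamond/\epsilon^2$.

(b) $f$ is $\varphi$-smooth and $k\ge3600\,d_\diamond/(\epsilon\,\varphi^{-1}(\epsilon))$.

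(c) $f$ has order $p$ and $k\ge600\,p\,d_\diamond/\epsilon$.

(d) $f=1/\lambda_{\min}$, the eigenvalues of $\Sigma$ are $\lambda_1\le\dots\le\lambda_d$, and
$$k\ge\frac{600}\epsilon\sum_{a=1}^d\frac{\lambda_a}{\lambda_a-(1-\epsilon/4)\lambda_1}.$$

In (d), if only $m$ eigenvalues lie below $2\lambda_1$, the sum is at most $4m/\epsilon+2d$. Table 1 compares the resulting orders with the earlier bounds cited in Section 1.

**Table 1.** Orders of sample complexity for selection without replacement.

| Criterion | Earlier bound | Corollary 3.5 | Lower bound (Theorem 5.1) |
|---|---|---|---|
| $t^2$-smooth | $d/\epsilon^2$ [2] | $d_\diamond/\epsilon^{3/2}$ | $d/\epsilon^{3/2}$ |
| $t^s$-smooth | $d/\epsilon^2$ [2] | $d_\diamond/\epsilon^{1+1/s}$ | $d/\epsilon^{1+1/s}$ |
| $\Phi_p$, $1\le p\le1/\epsilon$ | $pd/\epsilon$ (randomized, $P=0$) [10] | $pd_\diamond/\epsilon$ | $pd/\epsilon$ |
| $\ell_p$-norm of prediction variances, $p>1$ | $d/\epsilon^2$ [2] | $pd_\diamond/\epsilon$ | |
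| E, with $m$ eigenvalues below $2\lambda_1$ | $d/\epsilon^2$ [2] | $m/\epsilon^2+d/\epsilon$ | |

**Remark 3.6.** The defect need not be known. Take $B$ from a subgradient, run Algorithm 1 with $R=2^{-j}\Sigma$ for each integer $j\ge0$ such that $k\ge300\cdot2^jd_\diamond$, and keep the best output. By Proposition 2.2(a), it satisfies
$$\log\frac{f(M_S)}{f^\diamond}\le\kappa(r\Sigma)+\frac{400\,d_\diamond}{rk}\qquad\text{for all } r\in[600\,d_\diamond/k,\,1].$$

**Remark 3.7.** The sample-dependent condition in [5] is $k\ge C_1d\log d/\epsilon$. Here $C_1=2/(1-e^{-y})$, and $y$ is $2\epsilon^{-1}\log d$ times the smallest leverage $x_i^\top\Sigma^{-1}x_i$ of a selected sample. If all leverages equal $d/k$, then $C_1>2/y=\epsilon k/(d\log d)$, so that condition fails for every $k$. Corollary 3.5 places no condition on the leverages.

## 4. Constrained optimal experimental design

Selected samples often have to meet quotas as well as a budget. The analysis of Algorithm 1 uses only the following property of the feasible sets.

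**Assumption 2.** The feasible sets are the bases of a matroid on $[n]$ in which every set of at most $k$ elements is independent, where $k\le n$. Equivalently, the girth exceeds $k$.

The number of selected samples may now be much larger than $k$. Besides the constraint $|S|=k$, Assumption 2 covers:

- upper quotas on nested or disjoint groups, when every quota is at least $k$;
- lower quotas on any number of disjoint groups, when the total budget exceeds their sum by at least $k$;
- an arbitrary matroid constraint from which $k$ samples may be exempted, that is, its union with the uniform matroid of rank $k$.

In (3.1), $\pi$ now ranges over the convex hull of the indicator vectors of bases.

**Theorem 4.1.** Under Assumptions 1 and 2, Proposition 3.3, Theorem 3.4 and Corollary 3.5 hold with the same constants, and the output is a base. Each iteration uses at most $n^2$ independence tests.

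Some hypothesis on the matroid is needed. For general partition matroids, it is NP-hard to approximate A- or E-optimal design even within $2^{\operatorname{poly}(d)}$ [3].

## 5. Lower bounds

Like the general guarantees of Section 1, Theorem 3.4 compares a design with $f^\diamond$. For this comparison its orders cannot be improved by any algorithm.

**Theorem 5.1.** Fix $0<\epsilon\le1/26$ and let $d$ be sufficiently large. In each case below, there is a pool of rank-one matrices with $P=0$ on which every selection of $k$ samples, with or without replacement, has $f(M_S)>(1+\epsilon)f^\diamond$.

(a) $f=\Phi_p$ with $1\le p\le\infty$, and $k\le\min\{p,\frac1{13\epsilon}\}\cdot\frac d{13\epsilon}$.

(b) $\varphi$ is any profile, $f$ is a suitable $\varphi$-smooth criterion depending on $\varphi$, $\epsilon$ and $d$, and $k\le\dfrac{d-1}{676\,\epsilon\,\varphi^{-1}(\epsilon)}$.

Together with Corollary 3.5, this shows that rounding has sample complexity $\Theta\big(d/(\epsilon\varphi^{-1}(\epsilon))\big)$ over $\varphi$-smooth criteria and $\Theta(\min\{pd/\epsilon,d/\epsilon^2\})$ for $\Phi_p$.

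**Remark 5.2.** One might expect smoothness alone to give $d/\epsilon$, as it does for A- and D-optimality. The example in (b) shows why it does not. A smooth criterion can give weight about $\sqrt\epsilon$ to a block on which its curvature is about $1/\sqrt\epsilon$. That block needs about $d/\epsilon$ samples, but receives only about a $\sqrt\epsilon$ fraction of the budget.

## 6. Conclusions

We replaced the uniform sample complexity of Regret-Min by a bound that depends on the criterion, using a regularizer built from a slope and a tolerance. The bound covers ridge regression, selection without replacement and matroids of large girth. Its order is optimal for each smoothness class and for each $\Phi_p$ with $p\ge1$.

The results have three limitations. Our constants are large, so for worst-case E-optimal design the bounds of [1, 2, 11] remain numerically better. The lower bounds are integrality gaps rather than hardness results. Finally, we do not claim that (3.6) is tight for every individual criterion.

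## Appendix A. Supporting lemmas

The first lemma is a version of the rank-two estimate of [2] for matrices of any rank.

**Lemma A.1.** Let $Y\succ0$, $G=Y^{-1}$ and $F,F'\succeq0$. Put $\tau=\langle G,F\rangle$ and $\tau'=\langle G,F'\rangle$. If $\tau'<1/2$, then $Y+F-F'\succ0$ and
$$(Y+F-F')^{-1}\preceq G-\frac{GFG}{1+2\tau}+\frac{GF'G}{1-2\tau'}.$$

*Proof.* The eigenvalues of $K=G^{1/2}FG^{1/2}$ lie in $[0,\tau]$, so $(I+2K)^{-1}\preceq I-2K/(1+2\tau)$. Hence $(Y+2F)^{-1}\preceq G-2GFG/(1+2\tau)$. In the same way, $Y-2F'\succ0$ and $(Y-2F')^{-1}\preceq G+2GF'G/(1-2\tau')$. The matrix $Y+F-F'$ is the average of $Y+2F$ and $Y-2F'$, and inversion is operator convex. ∎

**Lemma A.2.** Let Assumption 2 hold, let $S$ be a base, and let $\pi$ be a convex combination of indicator vectors of bases.

(a) For each $j\notin S$, there are at least $k$ elements $i\in S$ such that $S-i+j$ is a base.

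(b) If real numbers $u_j,v_i$ satisfy $u_j\le v_i$ whenever $S-i+j$ is a base, then
$$\sum_{j\notin S}\pi_ju_j\le\sum_{i\in S}(1-\pi_i)v_i.$$

*Proof.* (a) The unique circuit in $S\cup\{j\}$ has more than $k$ elements, and deleting any of them leaves a base.

(b) By Brualdi's theorem [4], for each base $S'$ there is a bijection $\beta:S'\setminus S\to S\setminus S'$ such that every $S-\beta(j)+j$ is a base. Thus $\sum_{j\in S'\setminus S}u_j\le\sum_{i\in S\setminus S'}v_i$. Average this over the bases that make up $\pi$. ∎

We also use two classical inequalities.

- **Lieb–Thirring [13].** For $C,N\succeq0$ and real $p\ge1$, $\operatorname{Tr}(C^{1/2}NC^{1/2})^p\le\langle C^p,N^p\rangle$.
- **Hoeffding [8].** A random variable $u\in[-t,t]$ satisfies $\log\mathbb Ee^{-p(u-\mathbb Eu)}\le p^2t^2/2$.

## Appendix B. Proofs of Section 2

### B.1. Proof of Proposition 2.2

(a) If $Z\succ-R'$, then $Z\succ-R$. The first form in (2.1) gives $\psi_{R'}(Z)\succeq\psi_R(Z)$.

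(b) For $Z\succ-R$ we have $f(\Sigma+Z)\le f(\Sigma-R)$. The second form in (2.1) gives $\psi_R(Z)\succeq-R$.

(c) For $Z\succ-R$, put $U=R^{-1/2}ZR^{-1/2}$ and $Z'=R^{1/2}\min(U,1)R^{1/2}$. Then $Z'\preceq Z$ and $-R\preceq Z'\preceq R$. Since $u/(1+u)\le\min(u,1)$ for $u>-1$,
$$\psi_R(Z)=-R^{1/2}U(I+U)^{-1}R^{1/2}\succeq-Z'.$$
Therefore
$$\log\frac{f(\Sigma+Z)}{f(\Sigma)}-\langle B,\psi_R(Z)\rangle\le\log\frac{f(\Sigma+Z')}{f(\Sigma)}+\langle B,Z'\rangle\le\omega(R).\qquad∎$$

### B.2. Proof of Proposition 2.5

(a) Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\Sigma^{-1/2}Z\Sigma^{-1/2}$. Let the random variable $u$ equal the $a$th eigenvalue with probability $v_a^\top\rho v_a$. Then $\mathbb Eu=\langle B,Z\rangle$ and
$$\log\frac{f(\Sigma+Z)}{f(\Sigma)}\le\frac1p\log\mathbb E(1+u)^{-p}. \tag{B.1}$$

Suppose that $Z\succ-\Sigma/p$. Bernoulli's inequality gives $(1+u)^p\ge1+pu>0$. Using $\log x\le x-1$, we bound (B.1) by
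$$\frac1p\,\mathbb E\big[(1+pu)^{-1}-1\big]=\langle B,\psi_{\Sigma/p}(Z)\rangle.$$
Hence $\kappa(\Sigma/p)\le0$, and $Z=0$ gives equality.

Suppose instead that $-t\Sigma\preceq Z\preceq t\Sigma$ with $t\le1/2$. Then $|u|\le t$ and $-\log(1+u)\le-u+t^2$. So (B.1) is at most
$$t^2-\mathbb Eu+\frac1p\log\mathbb Ee^{-p(u-\mathbb Eu)}.$$
The last term is at most $pt^2/2$ by Hoeffding's inequality, and at most $2t$ because $|u-\mathbb Eu|\le2t$.

(b) For the D-criterion, take $\rho=I/d$ and use the inequality of arithmetic and geometric means.

For the second criterion, put $C=\Sigma^{-1/2}KK^\top\Sigma^{-1/2}$. Its $p$th power at $\Sigma^{1/2}N\Sigma^{1/2}$ is $\operatorname{Tr}(C^{1/2}N^{-1}C^{1/2})^p\le\langle C^p,N^{-p}\rangle$. This use of the Lieb–Thirring inequality follows [10]. Take $\rho=C^p/\operatorname{Tr}C^p$.

For the third, put $b_j=\Sigma^{-1/2}y_j$. Jensen's inequality gives $(b_j^\top N^{-1}b_j)^p\le|b_j|^{2p-2}\,b_j^\top N^{-p}b_j$. Take $\rho$ proportional to $\sum_j|b_j|^{2p-2}b_jb_j^\top$, a matrix of trace $f(\Sigma)^p$. ∎

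## Appendix C. Proofs of Sections 3 and 4

We work under Assumption 2 throughout, which includes the constraint $|S|=k$.

### C.1. Proof of Proposition 3.2

The function minimized in (3.4) is convex in $\nu$ and tends to infinity as $\nu\to\infty$. Its domain is $[0,\infty)$, or $(\nu_0,\infty)$ for some $\nu_0\ge0$.

In the second case, $Y_S(\nu_0)$ has a unit null vector $v$, and
$$v^\top Vv=v^\top(F_S+Q+\nu_0I)v>0.$$
Then $\langle W,Y_S(\nu)^{-1}\rangle\ge v^\top Wv/(\nu-\nu_0)\to\infty$ as $\nu\downarrow\nu_0$. So the minimum is attained in both cases. The derivative in $\nu$ is $1-\operatorname{Tr}A$, which proves the claims about the trace.

For the last claim we may assume $\tau_i<1/2$. Evaluate (3.4) for $S-i+j$ at the current $\nu$, and apply Lemma A.1 with $F=F_j$ and $F'=F_i$. ∎

### C.2. Proof of Proposition 3.3

**Proof sketch.** We compute $\langle A,V-F_S\rangle$ in two ways. An identity bounds it below by the quantity we want to control, plus a multiple of $q=\langle G,V\rangle$. The stopping rule bounds it above by $O((q+D)/k)$. The term $24V/k$ in $W$ is chosen so that the two multiples of $q$ cancel.

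**Full proof.**

**Step 1: number of exchanges.** Since $Y_S(1)\succeq Q$,
$$0\le\Psi(S)\le\frac nk+1+\langle B,Q\rangle+\frac{24D}k\le\frac{3n}k.$$
By Proposition 3.2, each exchange lowers $\Psi$ by more than $\xi:=1/(nk)$. There are therefore at most $3n^2$ exchanges. From now on $S$ is the output, so
$$g_j\le h_i+\xi\quad\text{whenever }S-i+j\text{ is a base.} \tag{C.1}$$

**Step 2: the scaled weights.** Put $z_i=\pi_i/s_i=\min\{1,\ \pi_i+8\pi_i\langle H_i,Q^{-1}\rangle\}$. Then
$$\sum_iz_iF_i=V,\qquad\pi_i\le z_i\le1,\qquad\sum_i(z_i-\pi_i)\le8D,\qquad\sum_iz_i\ell_i\le D. \tag{C.2}$$
Call $i$ *heavy* if $\ell_i>1/8$. If $z_i<1$, then $s_i=(1+8\langle H_i,Q^{-1}\rangle)^{-1}$ and so $\ell_i<1/8$. Every heavy element thus has $z_i=1$, and by (C.2) there are at most $8D$ of them.

**Step 3: an identity.** Let $T=GQG-G$. Expanding $(G-tQ^{-1})Q(G-tQ^{-1})\succeq0$ at $t=1$ and at $t=1/2$ gives
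$$T\succeq G-Q^{-1},\qquad T\succeq-\tfrac14Q^{-1}. \tag{C.3}$$
Define
$$\mathcal E=\nu+\langle QBQ,T\rangle,\qquad q=\langle G,V\rangle.$$
We have $V-F_S=Q+\nu I-Y$ and $\nu\operatorname{Tr}A=\nu$. Hence
$$\langle A,V-F_S\rangle=\nu+\langle W,T\rangle\ge\mathcal E+\frac{24}k(q-D). \tag{C.4}$$
Steps 4–6 prove that $\mathcal E\le49D/k$, and for that purpose we may assume $\mathcal E\ge0$. Since $\langle A,V\rangle\le\operatorname{Tr}A\le1$, (C.4) then gives
$$\sum_{i\in S}a_i+\frac{24q}k\le1+\frac{24D}k. \tag{C.5}$$

**Step 4: removal scores.** Let $\widehat Y=Q^{-1/2}YQ^{-1/2}$ and
$$G'=Q^{-1/2}(\widehat Y^{-1}-I)_+Q^{-1/2},\qquad\sigma_i=\langle G',F_i\rangle.$$
Then $0\preceq G'\preceq G\preceq Q^{-1}+G'$, so $\tau_i\le\ell_i+\sigma_i$. Also,
$$\langle G',Y-Q\rangle=\operatorname{Tr}\big[(\widehat Y^{-1}-I)_+(\widehat Y-I)\big]\le0.$$
Because $\nu\ge0$, it follows that
$$\sum_{i\in S}\sigma_i=\langle G',\,Y-Q-\nu I+V\rangle\le q. \tag{C.6}$$

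Put $\mu=2/k$ and $\bar h_i=\min\{h_i,\mu\}$. We claim that
$$\bar h_i\le a_i+8\mu\sigma_i\qquad\text{for every non-heavy }i\in S. \tag{C.7}$$
This is clear if $a_i\ge\mu$ or $\sigma_i\ge1/8$. Otherwise $\tau_i<1/4$. A non-heavy element has $c_i=4\mu\ell_i$, so
$$h_i=a_i+\frac{2\tau_ia_i}{1-2\tau_i}-c_i\le a_i+4\mu(\ell_i+\sigma_i)-c_i=a_i+4\mu\sigma_i.$$

**Step 5: insertion scores.** Let $C\subseteq S$ have $k$ elements. By (C.7), (C.6), the count of heavy elements and (C.5),
$$\sum_{i\in C}\bar h_i\le\sum_{i\in S}a_i+8\mu q+8\mu D\le1+\frac{40D}k<2=k\mu.$$
So every such $C$ contains an element with $h_i<\mu$. Lemma A.2(a) and (C.1) now give $g_j\le\mu+\xi$ for all $j\notin S$. Combining this with (C.1),
$$g_j-\xi\le\bar h_i\le\mu\quad\text{whenever }S-i+j\text{ is a base.} \tag{C.8}$$
Furthermore $g_j+c_j\le\mu+\xi+1/k\le4/k$, and therefore
$$a_j=(g_j+c_j)(1+2\tau_j)\le g_j+c_j+\frac{8\tau_j}k. \tag{C.9}$$

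**Step 6: averaging.** Apply Lemma A.2(b) to (C.8), and then pass from $\pi$ to $z$ using $g_j-\xi\le\mu$ and $\bar h_i\le\mu$. This gives
$$\sum_{j\notin S}z_j(g_j-\xi)\le\sum_{i\in S}(1-z_i)\bar h_i+\mu\sum_{i=1}^n(z_i-\pi_i)\le\sum_{i\in S}(1-z_i)a_i+\frac{16(q+D)}k.$$
The last inequality uses (C.2), (C.6), (C.7) and the fact that $1-z_i=0$ for heavy $i$.

By (C.2), we also have $\sum_jz_j\xi\le1/k\le D/k$, $\ \sum_jz_jc_j\le8D/k$ and $\sum_jz_j\tau_j=q$. With (C.9) we obtain
$$\langle A,V-F_S\rangle=\sum_{j\notin S}z_ja_j-\sum_{i\in S}(1-z_i)a_i\le\frac{24q+25D}k.$$
Comparison with (C.4) yields $\mathcal E\le49D/k=\delta$.

**Step 7: conclusion.** Since $H_i\succeq F_i$,
$$M_S\succeq I-V+F_S=(1-\nu)I+Y-Q.$$
The first inequality in (C.3) gives $\nu+\langle B,QGQ-Q\rangle\le\mathcal E\le\delta$. The second gives
$$\nu\le\delta+\tfrac14\langle B,Q\rangle\le\tfrac{49}{150}+\tfrac18<\tfrac12.\qquad∎$$

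### C.3. Proofs of Theorem 3.4, Corollary 3.5 and Theorem 4.1

The condition $k\ge300\,d(R)$ is the same as $k\ge150D$, and $2\delta=196\,d(R)/k$. Propositions 3.1 and 3.3 thus give (3.6). The second statement of Theorem 3.4 follows from $2\epsilon/3\le\log(1+\epsilon)$ on $(0,1]$.

For the corollary it suffices to exhibit $B$ and $R$ with $\kappa(R)\le\epsilon/3$ and the required bound on $d(R)$.

(a) Take $B=0$ and $R=(\epsilon/4)\Sigma$. Proposition 2.2(b) gives $\kappa(R)\le-\log(1-\epsilon/4)\le\epsilon/3$, and $d(R)\le4d_\diamond/\epsilon$.

(b) Take the slope from Definition 2.3 and $R=t\Sigma$, where $t=\varphi^{-1}(\epsilon/6)$. By (2.2), $\varphi^{-1}(\epsilon)/6\le t<1/2$. Proposition 2.2(c) gives $\kappa(R)\le2\varphi(t)=\epsilon/3$, and $d(R)\le6d_\diamond/\varphi^{-1}(\epsilon)$.

(c) Take $R=\Sigma/p$ and use Proposition 2.5(a).

(d) Take $B=0$ and $R=\Sigma-(1-\epsilon/4)\lambda_1I$. Proposition 2.2(b) gives $\kappa(R)\le-\log(1-\epsilon/4)$, and $d(R)\le\langle\Sigma,R^{-1}\rangle$ is bounded by the stated sum.

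Feasibility entered only through Lemma A.2, so Theorem 4.1 is proved as well. ∎

## Appendix D. Proofs of Section 5

**Proof sketch.** The pool consists of the edges of a complete graph, as in the E-optimal example of [15]. That example bounds one eigenvalue by the Alon–Boppana theorem. For finite $p$ we need an estimate on the bulk of the spectrum, which we obtain from the heat kernel.

Identify the orthogonal complement of the all-ones vector in $\mathbb R^{m+1}$ with $\mathbb R^m$. The *edge pool* consists of the vectors $e_u-e_v$, $u<v$, in this space. Uniform weights of total mass $J$ give the matrix $(2J/m)I$. These weights are at most 1 if $J\le\binom{m+1}2$, which holds below for large $m$.

A selection of $j\ge1$ edges gives the Laplacian $L$ of a multigraph, restricted to $\mathbb R^m$. Its trace is $2j$, so Jensen's inequality gives $\Phi_p(L)\ge m/(2j)$.

**Lemma D.1.** Let $p\ge1$, $0<x\le1$ and $m\ge120e^p/x$. If $1\le j\le p^2m/x$, then
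$$\Phi_p(L)\ge\frac m{2j}\exp\Big(\frac x{13p}\Big).$$

*Proof.* We may assume that the eigenvalues $\lambda_1,\dots,\lambda_m$ of $L$ are positive. Put $\bar\lambda=2j/m$, $\alpha=p/\bar\lambda$ and $\zeta_v=\alpha\deg(v)-p$, so that $\sum_v\zeta_v=-p$. Let $N$ be the adjacency matrix with multiplicities, and let $X=-\operatorname{diag}(\zeta)$.

The full Laplacian has one more eigenvalue, equal to zero. Since $y^{-p}\ge e^{p(1-y)}$ for $y>0$,
$$\sum_{a=1}^m(\lambda_a/\bar\lambda)^{-p}\ge\operatorname{Tr}e^{X+\alpha N}-e^p. \tag{D.1}$$
In the Dyson expansion
$$e^{X+\alpha N}=\sum_{l\ge0}\alpha^l\int_{t_0+\dots+t_l=1,\ t_i\ge0}e^{t_0X}Ne^{t_1X}\cdots Ne^{t_lX}\,dt_1\cdots dt_l,$$
every term is entrywise nonnegative. We keep the terms $l=0$ and $l=2$. Call a vertex *high* if $\zeta_v>1$.

For $l=0$, we use $e^{-\zeta}\ge1-\zeta$ for all $\zeta$. For $\zeta\ge1$, convexity improves this to $e^{-\zeta}\ge1-\zeta+\zeta/e$. A high vertex has $\deg(v)=(\zeta_v+p)/\alpha\le2\bar\lambda\zeta_v$. Hence
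$$\operatorname{Tr}e^X\ge m+\frac1{2e\bar\lambda}\sum_{v\text{ high}}\deg(v).$$

For $l=2$, the simplex has volume $1/2$. An unordered pair $\{u,v\}$ of vertices that are not high therefore contributes at least $\alpha^2N_{uv}^2/e\ge\alpha^2N_{uv}/e$ to the trace.

Every edge is counted in one of these two estimates. Thus
$$\operatorname{Tr}e^{X+\alpha N}\ge m+\frac je\min\Big\{\alpha^2,\frac1{2\bar\lambda}\Big\}=m+\frac m{4e}\min\Big\{\frac{p^2m}j,1\Big\}\ge m+\frac{mx}{4e}.$$
By (D.1),
$$\big(\bar\lambda\,\Phi_p(L)\big)^p\ge1+\frac x{4e}-\frac x{120}\ge1+\frac x{12}\ge e^{x/13}.\qquad∎$$

**Full proof of Theorem 5.1.**

(a) Use the edge pool with $m=d$, so that $f^\diamond\le d/(2k)$. Put $p'=\min\{p,1/(13\epsilon)\}\ge1$ and $x=13p'\epsilon\le1$. The hypothesis says that $k\le p'^2d/x$. Power means increase with the exponent, so Lemma D.1 gives
$$\Phi_p(M_S)\ge\Phi_{p'}(M_S)\ge e^\epsilon\frac d{2k}>(1+\epsilon)f^\diamond.$$

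(b) Put
$$m=d-1,\qquad\eta=26\epsilon,\qquad r=\varphi^{-1}(\eta),\qquad p=1/r,\qquad b=\frac\eta{2r}.$$
Then $p\ge1$ and $13\epsilon\le b\le1/2$. For a matrix $M$ on $\mathbb R\oplus\mathbb R^m$ with diagonal blocks $M_0$ and $M_1$, define
$$f(M)=M_0^{-(1-b)}\,\Phi_p(M_1)^b.$$

*Step 1: $f$ satisfies Assumption 1.* The matrix mean $1/\Phi_p$ is concave, increasing and homogeneous of degree one [16, Chapter 6]. The same holds for $1/f$, which is a weighted geometric mean of two such functions. The reciprocal of a positive concave function is convex.

*Step 2: $f$ is $\varphi$-smooth.* At $\Sigma$, take the block-diagonal slope with blocks $(1-b)/\Sigma_0$ and $bB_1$. Here $B_1$ is the slope of $\Phi_p$ at $\Sigma_1$ given by Proposition 2.5. The relation $-t\Sigma\preceq Z\preceq t\Sigma$ passes to both diagonal blocks. Using $-\log(1+u)+u\le t^2$ for the first block and Proposition 2.5(a) for the second, we get for $t\le1/2$
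$$\omega(t\Sigma)\le t^2+b\min\{pt^2/2,\,2t\}\le t^2+\varphi(r)\min\{t^2/r^2,\,t/r\}\le2\varphi(t).$$
The last inequality follows from the two monotonicity properties of a profile.

*Step 3: the gap.* Let the pool consist of $k$ copies of the unit vector of the first block, together with the edge pool in the second block. Giving these two parts masses $(1-b)k$ and $bk$ shows that
$$f^\diamond\le\big((1-b)k\big)^{-(1-b)}\Big(\frac m{2bk}\Big)^b.$$
A nonsingular selection has $j=yk$ edges for some $0<y<1$, and
$$\log\frac{f(M_S)}{f^\diamond}\ge\Big[(1-b)\log\frac{1-b}{1-y}+b\log\frac by\Big]+b\log\frac{2j\,\Phi_p(L)}m. \tag{D.2}$$
Both terms on the right are nonnegative.

Suppose that $y\ge2b$. By $\log u\ge1-1/u$, the bracket is at least $y-b+b\log(b/y)$. This expression increases for $y\ge b$, so it is at least $b(1-\log2)\ge\epsilon$.

Suppose that $y<2b$. By (2.2), $r\le26\varphi^{-1}(\epsilon)$, and the hypothesis on $k$ gives
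$$j<2bk=\frac{26\epsilon k}r\le\frac m{26\,r\,\varphi^{-1}(\epsilon)}\le p^2m.$$
Lemma D.1 with $x=1$ shows that the last term of (D.2) is at least $b/(13p)=\epsilon$.

In both cases $f(M_S)\ge e^\epsilon f^\diamond>(1+\epsilon)f^\diamond$. ∎

## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, *Near-optimal design of experiments via regret minimization*, ICML, 2017.

[2] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, *Near-optimal discrete optimization for experimental design: a regret minimization approach*, Math. Program., 186 (2021), pp. 439–478.

[3] N. Bansal and Y. Xu, *Hardness of A/E-design under partition constraints*, arXiv:2608.05468, 2026.

[4] R. A. Brualdi, *Comments on bases in dependence structures*, Bull. Austral. Math. Soc., 1 (1969), pp. 161–167.

[5] Y. Chen and G. Biros, *Extensions of the regret-minimization algorithm for optimal design*, arXiv:2503.19874, 2025.

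[6] M. B. Cohen, J. Nelson, and D. P. Woodruff, *Optimal approximate matrix product in terms of stable rank*, ICALP, 2016.

[7] M. Dereziński, F. Liang, and M. W. Mahoney, *Bayesian experimental design using regularized determinantal point processes*, AISTATS, 2020.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[9] T. Kathuria, *A walk from free probability to matrix discrepancy I: Matrix Spencer*, arXiv:2609.18914, 2026.

[10] L. C. Lau, R. Wang, and H. Zhou, *Experimental design for any $p$-norm*, APPROX/RANDOM, 2023.

[11] L. C. Lau, R. Wang, and H. Zhou, *Experimental design using interlacing polynomials*, SOSA, 2025.

[12] L. C. Lau and H. Zhou, *A local search framework for experimental design*, SIAM J. Comput., 51 (2022), pp. 900–951.

[13] E. H. Lieb and W. E. Thirring, *Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities*, in Studies in Mathematical Physics, Princeton University Press, 1976.

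[14] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, *Combinatorial algorithms for optimal design*, COLT, 2019.

[15] A. Nikolov, M. Singh, and U. Tantipongpipat, *Proportional volume sampling and approximation algorithms for A-optimal design*, Math. Oper. Res., 47 (2022), pp. 847–877.

[16] F. Pukelsheim, *Optimal Design of Experiments*, SIAM, 2006.

[17] M. Singh and W. Xie, *Approximation algorithms for D-optimal design*, Math. Oper. Res., 45 (2020), pp. 1512–1534.

[18] D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel J. Math., 190 (2012), pp. 83–91.
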